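\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Change of Variables for Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of score matching depends on the coordinates of the data. We determine exactly how accurate it can be made. For any scalar parameter of interest, we prove a lower bound on the asymptotic variance that holds for all changes of variables, all linear or nonlinear slices, and all weight matrices. It is the Cram\'er--Rao bound with the Fisher score replaced by its residual from a monotone regression. For smooth one-parameter models, and for analytic models with any number of parameters, the bound is sharp. It is approached by ordinary score matching after a diffeomorphism, even if only one partial derivative is kept, and by two nonlinear slices in any dimension. For one parameter this gives a necessary and sufficient condition for score matching to reach the efficiency of maximum likelihood. The obstruction lies in the level sets of the Fisher score, and poor isoperimetry of the data is not itself an obstruction. For example, the best efficiency for Cauchy location is $1-4/\pi^2$ on the line and $1$ in every higher dimension. In exponential families, a transformation selected from the data attains the bound without evaluating a normalizing constant.
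\end{abstract}

\section{Introduction}

Maximum likelihood does not depend on the coordinates in which data are recorded. Under a diffeomorphism $y=\phi(x)$, the log-density changes by a Jacobian term that is free of the parameter. Score matching \cite{hyv05}, which avoids the normalizing constant by fitting $\nabla_x\log p_\theta$, behaves differently. The score of the transformed density $q_\theta$ is
\begin{equation}\label{eq:cov}
\nabla_y\log q_\theta(y)=\J_\phi(x)^{-\top}\big(\nabla_x\log p_\theta(x)-\nabla_x\log|\det \J_\phi(x)|\big),
\end{equation}
and the factor $\J_\phi^{-\top}$ makes the estimator depend on $\phi$.

Robbins \cite{robbins} studied this transformation rule and used it to introduce generalized sliced score matching (GSSM), in which the linear projections of \cite{song19} are replaced by arbitrary smooth functions. He found empirically that quadratic slices can help, and left the choice of an optimal transformation open. The same choice arises wherever score matching is weighted \cite{hyv07,yu19,barp19}. It can matter a great deal, since ordinary score matching may be exponentially less efficient than maximum likelihood \cite{khr23}.

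We find the value of this optimization problem. Consider first one parameter, with Fisher score $f=\partial_\theta\log p_\theta$ and Fisher information $\E f^2$. Call a function $u$ \emph{antitone} if it does not increase along any path on which $f$ has positive derivative. The supremum of the inverse asymptotic variance, over all the methods above, is
\begin{equation}\label{eq:one}
I_*=\min_{u\text{ antitone}}\E\,(f-u)^2 .
\end{equation}
This expression involves no coordinates. When $f$ is a polynomial, it reduces to an isotonic regression on a finite graph.

The paper contains three results.
\begin{enumerate}
\item \textbf{An information bound.} We prove \eqref{eq:one} and its extension to models with nuisance parameters. For one parameter, we characterize when $I_*$ equals the Fisher information.
\item \textbf{Optimality of changes of variables and of two slices.} An arbitrary weight matrix has no advantage over a change of variables followed by a single coordinate slice, or over GSSM with two deterministic slices. Linear slices, in any number, can be exponentially worse.
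\item \textbf{Adaptive and simultaneous estimation.} We attain the bound in exponential families by selecting the transformation from the data. We also determine the best total variance when one objective must estimate all parameters.
\end{enumerate}

\section{Main Result}

We first put the different objectives in a common form.

\subsection{Assumptions}

Let $p_\theta$ be densities on $\R^n$, with $\theta$ in an open subset of $\R^k$. Fix the true value of $\theta$. Write $p=p_\theta$, $f=\nabla_\theta\log p_\theta$, and $f_a=a^\top f$ for $a\in\R^k$. Unmarked derivatives are in $x$. Expectations, $\ip{\cdot}{\cdot}$, $\|\cdot\|$ and $\dist$ refer to $L^2(p)$.

\begin{assumption}[Model]\label{as:model}
The density is positive and smooth in $(x,\theta)$. The Fisher score $f$ has mean zero and a finite, positive definite covariance $\mathcal I$. The functions $|\nabla f_i|$, $|\nabla^2f_i|$ and $|\nabla f_i|\,|\nabla\log p|$ belong to $L^2(p)$.
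\end{assumption}

A \emph{weight} is a locally Lipschitz field $A(x)$ of symmetric positive semidefinite matrices. With $s_\theta=\nabla\log p_\theta$, its estimator minimizes the sample mean of
\begin{equation}\label{eq:loss}
\tfrac12 s_\theta^\top A s_\theta+\nabla\cdot(As_\theta).
\end{equation}
For a vector field $F$, put $\delta F=-p^{-1}\nabla\cdot(pF)$. The $\theta$-gradient of \eqref{eq:loss} at the true value is $-g_A$, where
\[
(g_A)_i=\delta(A\nabla f_i).
\]
We will use three families of objectives.
\begin{itemize}
\item[(a)] \emph{Ordinary score matching after a diffeomorphism $\phi$ of $\R^n$.} By \eqref{eq:cov}, the weight is $A_\phi=\J_\phi^{-1}\J_\phi^{-\top}$.
\item[(b)] \emph{One coordinate slice after a diffeomorphism.} The loss is $\frac12(\partial_{y_1}\log q_\theta)^2+\partial_{y_1}^2\log q_\theta$, and the weight is $\J_\phi^{-1}e_1e_1^\top\J_\phi^{-\top}$.
\item[(c)] \emph{GSSM with two fixed smooth slices $v_1,v_2$ in the original coordinates.} The weight is $\nabla v_1\nabla v_1^\top+\nabla v_2\nabla v_2^\top$.
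\end{itemize}

\begin{assumption}[Admissible Weights]\label{as:weight}
We have $g_A\in L^2(p)$, and $H_A=\E[\J_fA\J_f^\top]$ is finite and positive definite. Boundary terms vanish: there are smooth compactly supported functions $0\le\chi_j\le1$, tending pointwise to $1$, such that $\nabla\chi_j^\top A\nabla f_i\to0$ in $L^1(p)$ for each $i$.
\end{assumption}

We measure an admissible weight by the sandwich matrix
\[
V_A=H_A^{-1}\,\E[g_Ag_A^\top]\,H_A^{-1}.
\]
Under the usual conditions for M-estimators, this is the asymptotic covariance of the estimator \cite{vdv,barp19}.

\subsection{The Information Bound}

Let $h:\R^n\to\R$ be smooth. A piecewise $C^1$ path $\gamma$ on a compact interval is \emph{ascending} if all one-sided derivatives of $h\circ\gamma$ are positive. Write $x\prec y$ if an ascending path runs from $x$ to $y$. This relation is open and transitive. The \emph{antitone cone} is
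\[
\M(h)=\{u\in L^2(p):\ u(x)\ge u(y)\text{ for all }x\prec y\text{ outside some null set}\}.
\]

Suppose the parameter of interest is $c^\top\theta$, with $c\ne0$. Its Cram\'er--Rao bound is $c^\top\mathcal I^{-1}c=1/I(c)$, where $I(c)=\min_{b^\top c=1}\|f_b\|^2$. Define
\begin{equation}\label{eq:info}
I_*(c)=\sup_{a^\top c=1}\ \inf_{b^\top c=1}\ \dist\big(f_b,\M(f_a)\big)^2 .
\end{equation}
Since $0\in\M(f_a)$, we have $I_*(c)\le I(c)$. For $k=1$ and $c=1$ this is \eqref{eq:one}, and we write $I_*$ and $I$.

\begin{theorem}[Information Bound for Score Matching]\label{thm:main}
Under Assumption~\ref{as:model}, every admissible weight satisfies
\[
c^\top V_Ac\ \ge\ 1/I_*(c).
\]
Suppose also that $k=1$ or that $f$ is real analytic in $x$. Then the infimum of $c^\top V_Ac$ equals $1/I_*(c)$ within each of the families (a), (b) and (c).
\end{theorem}

\begin{remark}
The lower bound has a wider scope than \eqref{eq:loss} suggests.
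\begin{itemize}
\item It covers random slices whose mean weight $\E_v[\nabla v\nabla v^\top]$ is admissible and may be differentiated under the expectation. Drawing the slices leaves $H_A$ unchanged and, by Jensen's inequality, can only increase the variance.
\item It covers the local proper scoring rules $\nabla\cdot[\Xi_s(x,s_\theta)]+s_\theta^\top\Xi_s-\Xi$, with $\Xi(x,s)$ smooth and convex in $s$ (see \cite{pdl12}). Their $\theta$-gradient is $-g_A$ with $A=\Xi_{ss}(x,s_\theta(x))$.
\item The quantity $I_*(c)$ is invariant under diffeomorphisms. The theorem therefore applies on an open orthant or simplex, provided its hypotheses hold after mapping the domain to $\R^n$.
\end{itemize}
\end{remark}

\begin{proof}[Outline of proof]
The field $A\nabla f_a$ never points down the level sets of $f_a$. Its image under $\delta$ thus has nonpositive inner product with every antitone function, which gives the bound. A separation argument shows that there is no other constraint, and produces a nearly optimal weight of rank one. Such a weight can be cut along its flow lines without creating derivative terms. Straightening the pieces gives (a) and (b). Replacing thin tubes of the flow by tubes of a gradient flow gives (c). Appendix~\ref{app:main} contains the complete argument.
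\end{proof}

\subsection{Special Cases}

The following corollaries, proved in Appendix~\ref{app:cor}, evaluate the bound under Assumption~\ref{as:model}. Let $f_*$ be the efficient score, that is, the function $f_b$ of least norm with $b^\top c=1$. A measurable set is an \emph{upper set} if no path ascending for $f_*$ leaves it.

\begin{corollary}[Criterion for Full Efficiency]\label{cor:full}
If $\E[f_*1_U]\ge0$ for every upper set $U$, then $I_*(c)=I(c)$. For $k=1$ this condition is also necessary.

The condition holds if some connected open set of full measure contains no critical point of $f_*$ and meets each level set in a connected set. It fails if $f_*$ has a strict local maximum with negative value, or a strict local minimum with positive value.
\end{corollary}

For $k=1$, call $f$ \emph{tame} if removing finitely many null level sets leaves no critical points and finitely many components $E_1,\dots,E_r$, each of which meets every level set in a connected set. Nonconstant polynomials are tame by semialgebraic triviality \cite{hardt}. The cells $E_j$ correspond to the edges of a subdivided Reeb graph \cite{reeb}. Write $i\to j$ if an ascending path runs from $E_i$ to $E_j$.

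\begin{corollary}[A Finite Formula]\label{cor:finite}
Let $k=1$ and let $f$ be tame. With $w_j=\mathbb P(E_j)$ and $m_j=\E[f\mid E_j]$,
\[
I_*=\sum_jw_j\Var(f\mid E_j)+\min\Big\{\sum_jw_j(m_j-u_j)^2:\ u_i\ge u_j\text{ whenever }i\to j\Big\}.
\]
\end{corollary}

\begin{corollary}[The Real Line]\label{cor:line}
Let $n=k=1$, and let $E_j$ be the components of $\{f'\ne0\}$. Then
\[
I_*=\sum_j\mathbb P(E_j)\Var(f\mid E_j).
\]
\end{corollary}

On the line, score matching can therefore recover the information within each of these intervals, and none of the information in their probabilities.

\section{Applications}

The transformation in Theorem~\ref{thm:main} depends on the unknown parameter and on the target $c$. We address these two dependences in turn. The proofs are in Appendix~\ref{app:appl}.

\subsection{Selecting the Transformation from Data}

Consider an exponential family $p_\theta\propto p_0\exp(\theta^\top T)$. For each weight, the estimator solves a linear system, and $V_A$ has a plug-in estimate. Neither involves the normalizing constant. Let $C_b^1$ denote the bounded $C^1$ fields with bounded first derivatives, with the usual norm.

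Given a list of diffeomorphisms $\phi_1,\phi_2,\dots$ and $N$ independent observations, proceed as follows.
\begin{enumerate}
\item Keep the indices $j\le\log N$ with $\|A_{\phi_j}\|_{C^1_b}\le\log N$ and $A_{\phi_j}\succeq\mathrm{Id}/\log N$.
\item Using $\lfloor\sqrt N\rfloor$ observations, select the index with the smallest plug-in estimate of $c^\top V_{A_{\phi_j}}c$.
\item Transform the remaining observations by the selected map, and let $\hat\theta$ be the ordinary score matching estimator.
\end{enumerate}

\begin{theorem}[Adaptive Attainment]\label{thm:adapt}
There is a list $(\phi_j)$, depending only on $n$, with the following property. Suppose that Assumption~\ref{as:model} holds, that $k=1$ or $T$ is real analytic, and that $|\J_T|^2+|\nabla^2T|+|\J_T|(1+|\nabla\log p_0|)\in L^4(p)$. Then
\[
\sqrt N\,c^\top(\hat\theta-\theta)\ \Longrightarrow\ \mathcal N\big(0,1/I_*(c)\big).
\]
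\end{theorem}

Running the procedure once for each coordinate of $\theta$ gives an estimator whose asymptotic variance, in every coordinate, is at most that of any fixed admissible weight.

\subsection{One Objective for All Parameters}

For a smooth map $h:\R^n\to\R^k$, let $\mathcal C(h)$ be the cone of all $u\in L^2(p;\R^k)$ such that, in the sense of distributions,
\begin{equation}\label{eq:contract}
\sum_{i=1}^k(\xi\cdot\nabla h_i)(\xi\cdot\nabla u_i)\le0\qquad\text{for every }\xi\in\R^n.
\end{equation}
For smooth $u$, this says that deforming $h$ to $h+\varepsilon u$ increases the squared speed of no image curve, to first order. In this subsection we require the boundary convergence in Assumption~\ref{as:weight} to hold in $L^2(p)$.

\begin{theorem}[Best Total Variance]\label{thm:vector}
Under Assumption~\ref{as:model},
\[
\Big(\inf_A\tr V_A\Big)^{-1}=\sup_{P\succ0}\ \inf_{\tr B=1}\ \dist\big(Bf,\mathcal C(Pf)\big)^2,
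\]
where $P$ and $B$ are $k\times k$ matrices. The infimum over $A$ is unchanged if we allow only GSSM with finitely many fixed slices.
\end{theorem}

\begin{corollary}[Simultaneous Efficiency]\label{cor:vector}
Suppose that $\R^n$ is, up to a null set, a finite disjoint union of open sets $E$ with these properties:
\begin{enumerate}
\item on $E$, the map $f$ is a submersion with connected fibers;
\item $\E[f1_E]=0$;
\item for almost all $x,x'\in E$, the segment from $f(x)$ to $f(x')$ lies in $f(E)$.
\end{enumerate}
Then there is a sequence of GSSM objectives with $V_A\to\mathcal I^{-1}$.
\end{corollary}

\section{Examples}

By efficiency we mean the Cram\'er--Rao bound divided by the sandwich variance.

\subsection{Cauchy Location}

Let $p_\theta\propto(1+|x-\theta|^2)^{-(n+1)/2}$. At $\theta=0$ we have $f(x)=(n+1)x/(1+|x|^2)$.

For $n=1$, $I=1/2$ and the critical points are $\pm1$. Each outer interval has probability $1/4$, and the conditional means of $f$ there are $\pm2/\pi$. The middle interval has conditional mean zero. Corollary~\ref{cor:line} gives $I_*=1/2-2/\pi^2$, so the best efficiency is
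\[
1-4/\pi^2\approx0.595 .
\]

For $n\ge2$, the regular level sets of $f_1$ are spheres and one hyperplane, all connected. By Corollary~\ref{cor:full}, the best efficiency for each coordinate is $1$. Moreover, $f$ maps $\{|x|<1\}$ diffeomorphically onto a ball and $\{|x|>1\}$ onto a punctured ball. Corollary~\ref{cor:vector} shows that a single objective can be nearly efficient for the whole vector.

\subsection{Multimodal Data}

Let $p_\theta=\theta\,\mathcal N(me_1,\mathrm{Id})+(1-\theta)\,\mathcal N(-me_1,\mathrm{Id})$ at $\theta=1/2$, with $m$ large. Then $f=2\tanh(mx_1)$ and $I\to4$. Linear slices give a constant weight $A$, for which
\[
g_A=A_{11}g+f'\sum_{j>1}A_{j1}x_j,\qquad g=f'\cdot\big(x_1+m\tanh(mx_1)\big).
\]
The second term of $g_A$ is orthogonal to functions of $x_1$, so it only adds variance. The density of $x_1$ is the standard normal density times $e^{-m^2/2}\cosh(mx_1)$. Hence $\ip gf\asymp me^{-m^2/2}$ and $\|g\|^2\asymp m^3e^{-m^2/2}$. Every linear slicing scheme has efficiency $O(e^{-m^2/2})$, in line with \cite{wenliang20,khr23}. However, $f$ has no critical points and its level sets are hyperplanes. Two nonlinear slices therefore achieve efficiency arbitrarily close to $1$, for every $m$.

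Similarly, consider the spin model $p_\theta\propto\exp\big(\theta x^\top Qx-\kappa\sum_i(x_i^2-1)^2\big)$ with $\kappa>0$. Suppose the symmetric matrix $Q$ has at least two positive and two negative eigenvalues. The regular part of each level set of $x^\top Qx$ is then a product of Euclidean spaces and spheres of positive dimension, so it is connected. Thus $I_*=I$ for all $\theta$ and $\kappa$.

\subsection{Gaussian Data with Little Recoverable Information}

Let $p_\theta\propto\exp(\theta T-|x|^2/2)$ at $\theta=0$, with $T=x_1+\beta\lambda^{-1}\sin(\lambda x_1)$. Then $f=T$, and $I\to1$ as $\lambda\to\infty$.

If $0\le\beta<1$, Corollary~\ref{cor:full} gives $I_*=I$. If $\beta>1$, the critical set cuts $\R^n$ into slabs of width less than $2\pi/\lambda$, and no ascending path joins two slabs. The function equal to the conditional mean of $f$ on each slab is therefore antitone, and
\[
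I_*\le\big(2\pi(1+\beta)/\lambda\big)^2 .
\]
The data are standard Gaussian in both cases. In the second, every admissible weight has efficiency $O(\lambda^{-2})$.

\section{Discussion}

The inefficiency of score matching has two parts. The part caused by the coordinates can be made arbitrarily small by a diffeomorphism. The remaining part, $I(c)-I_*(c)$, is a property of the model.

\subsection{Related Work}

Our starting point is \cite{robbins}, from which we take the nonlinear slicing objective and the problem of selecting transformations. The dependence of score matching on coordinates was also noted in \cite{forbes15}. Weighted objectives and their asymptotics appear in \cite{hyv07,yu19,barp19,shetty26}.

Koehler, Heckett and Risteski \cite{khr23} relate efficiency to isoperimetric constants, and Qin and Risteski \cite{qin24} extend the upper bounds to general diffusions. Nagai and Yano \cite{nagai26a,nagai26b} characterize when a given score matching estimator is efficient and decompose its excess variance. These results analyze a given objective. To our knowledge, the optimum over objectives had not been determined. Stein's method of moments \cite{ebner} optimizes over test functions with no sign constraint, and Kume and Walker \cite{kume26} combine several weights by the generalized method of moments. Those estimating equations need not come from a nonnegative weight.

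The closest statistical analogue is the work of Feng, Kao, Xu and Samworth \cite{feng}. They identify the cost of using a convex loss in linear regression through an antitonic projection on the real line. Here the constraint is positivity of the weight, the order is generated by the Fisher score itself, and the information is the residual of the projection.

Several ideas in the proofs come from geometry. Ascending paths appear in Calabi's characterization of one-forms that are harmonic for some metric \cite{calabi}, and separation arguments for cone fields were developed by Sullivan \cite{sullivan}. Condition \eqref{eq:contract} is a continuous counterpart of the duality between edge weights and maximum variance unfolding \cite{sun06}. The oscillating pairs of slices are Nash's spirals \cite{nash}. For $f=x-\E x$, Corollary~\ref{cor:vector} is an approximate form of the existence of positive Stein kernels \cite{fathi}.

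\subsection{Limitations}

\begin{itemize}
\item \textbf{Asymptotic criterion.} The lower bound concerns the sandwich variance of a fixed weight. It is not a finite-sample bound for arbitrary data-dependent weights.
\item \textbf{Complexity.} Nearly optimal maps may have very large derivatives. We do not bound their complexity, or the sample size needed in Theorem~\ref{thm:adapt}.
\item \textbf{Scope.} Singular weights, higher-order rules and denoising objectives are not covered. For $k>1$, sharpness in Theorem~\ref{thm:main} is proved only for analytic $f$.
\end{itemize}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{One slice.} We do not know whether a single slice $v$ in the original coordinates can replace the pair in (c) when $n\ge2$.
\item \textbf{One diffeomorphism for all parameters.} It is open whether family (a) reaches the value in Theorem~\ref{thm:vector} when $1<k<n$.
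\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Upward Fields and Antitone Functions}

Fix $a\ne0$, and put $h=f_a$ and $R=\{\nabla h\ne0\}$. Let $\F$ be the convex cone of smooth vector fields $F$, compactly supported in $R$, with $F\cdot\nabla h\ge0$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] A function $u\in L^2(p)$ lies in $\M(h)$ if and only if $\ip u{\delta F}\le0$ for all $F\in\F$. It then has a version that is nonincreasing along every ascending path.
\item[(ii)] If $A$ is admissible, then $\ip u{\delta(A\nabla h)}\le0$ for all $u\in\M(h)$.
\item[(iii)] If $A$ is admissible, then $\E[g_Af^\top]=H_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Near a point of $R$, choose coordinates $(t,z)$ on a box, with $t=h$. For $F$ supported in the box,
\begin{equation}\label{eq:chart}
\ip u{\delta F}=-\int u\,(\partial_tG_t+\nabla_z\cdot G_z)\,dt\,dz .
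\end{equation}
Here $(G_t,G_z)$ are the components of $F$ multiplied by the density of $p$ in these coordinates. In particular, $G_t$ has the sign of $F\cdot\nabla h$.

Suppose $\ip u{\delta F}\le0$ on $\F$. Taking $G_t=0$ and $G_z$ arbitrary gives $\nabla_zu=0$. Taking $G_z=0$ and $G_t\ge0$ gives $\partial_tu\le0$. So $u=U(t)$ almost everywhere on the box, with $U$ nonincreasing and right-continuous. Right-continuity makes these versions agree on overlaps. They define a version of $u$ on $R$ that is nonincreasing along ascending paths, all of which lie in $R$.

Conversely, let $u\in\M(h)$. Any two points of the box with $t<t'$ are joined by an ascending coordinate segment. Outside a null set of levels, the essential infimum of $u$ on level $t$ is thus at least its essential supremum on level $t'$. It follows that $u=U(t)$ almost everywhere, with $U$ nonincreasing. So \eqref{eq:chart} is nonpositive when $G_t\ge0$. A partition of unity gives $\ip u{\delta F}\le0$ for every Lipschitz $F$ that is compactly supported in $R$ and satisfies $F\cdot\nabla h\ge0$.

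(ii) Truncation preserves $\M(h)$, so we may assume $u$ is bounded. Let $F=A\nabla h$ and $\kappa_\varepsilon=\kappa(|\nabla h|/\varepsilon)$, where $0\le\kappa\le1$ is smooth, zero on $[0,1]$, and one on $[2,\infty)$. The previous paragraph applies to $\chi_j\kappa_\varepsilon F$, and
\[
\delta(\chi_j\kappa_\varepsilon F)=\chi_j\kappa_\varepsilon\,\delta F-\kappa_\varepsilon\nabla\chi_j\cdot F-\chi_j\nabla\kappa_\varepsilon\cdot F .
\]
For fixed $j$, the last term is supported where $\varepsilon\le|\nabla h|\le2\varepsilon$. There $|\nabla\kappa_\varepsilon|=O(1/\varepsilon)$ and $|F|=O(\varepsilon)$. This term is therefore bounded and tends pointwise to zero. Also $\delta F=0$ almost everywhere outside $R$, because a locally Lipschitz field has zero derivative almost everywhere on its zero set. Let $\varepsilon\to0$ and then $j\to\infty$.

(iii) Let $\tau$ be smooth and bounded, with $\tau(0)=0$ and $0\le\tau'\le1$. Then
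\[
\ip{\tau(f_b)}{\delta(\chi_jF)}=\E[\chi_j\tau'(f_b)\,F\cdot\nabla f_b].
\]
The function $F\cdot\nabla f_b$ is integrable by Cauchy--Schwarz. Let $j\to\infty$ and then $\tau'\to1$. This gives $\ip{f_b}{\delta F}=b^\top H_Aa$.
\end{proof}

Assumption~\ref{as:model} gives $\|g_A\|\le C\|A\|_{C^1_b}$. Every $C^1_b$ weight also satisfies the boundary condition, even in $L^2(p)$, with $\chi_j(x)=\chi(x/j)$. The proof of (iii) does not use invertibility of $H_A$. We thus have the following \emph{continuity principle}: if $A$ is admissible, $A_j\in C^1_b$ are weights, and $g_{A_j}\to g_A$ in $L^2(p)$, then $A_j$ is eventually admissible and $V_{A_j}\to V_A$.

\subsection{The Lower Bound}

Let $A$ be admissible, $a=H_A^{-1}c$ and $\psi=\delta(A\nabla f_a)$, so that $c^\top V_Ac=\|\psi\|^2$. If $b^\top c=1$ and $u\in\M(f_a)$, Lemma~\ref{lem:dual} gives
\[
1=\ip\psi{f_b}\le\ip\psi{f_b-u}\le\|\psi\|\,\|f_b-u\| .
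\]
Since $a^\top c>0$, we can rescale $a$ to have $a^\top c=1$ without changing $\M(f_a)$. This proves the bound. The identity weight is admissible, so $I_*(c)>0$.

\subsection{A Nearly Optimal Weight of Rank One}\label{app:rank}

Fix $a$ with $a^\top c=1$ and $d:=\inf_{b^\top c=1}\dist(f_b,\M(f_a))>0$. Keep the notation $h$, $R$, $\F$. We construct an admissible weight
\begin{equation}\label{eq:A0}
A_0=\alpha^2XX^\top,\qquad\alpha\in C_c^\infty(R),\qquad X\text{ smooth on }R,\qquad X\cdot\nabla h=1,
\end{equation}
such that $c^\top V_{A_0}c$ exceeds $d^{-2}$ by at most an arbitrarily small amount. For compactly supported smooth fields, write
\[
\Lambda(F)=\E[f\,\delta F]=\E[\J_fF]\in\R^k.
\]

\paragraph{Step 1: The target influence function.}
Let $r$ be the element of least norm in the closure of the convex set $\{f_b-u:b^\top c=1,\ u\in\M(h)\}$. Then $\|r\|=d$, and $\ip r{f_b-u}\ge d^2$ throughout this set. Scaling $u$ shows that $\ip ru\le0$ on $\M(h)$. The linear function $b\mapsto\ip r{f_b}$ is at least $d^2$ on the hyperplane $b^\top c=1$, so $\E[rf]=\lambda c$ with $\lambda\ge d^2$. Thus $\psi=r/\lambda$ satisfies
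\[
\|\psi\|\le1/d,\qquad\E[\psi f]=c,\qquad\ip\psi u\le0\quad\text{for all }u\in\M(h).
\]
By Lemma~\ref{lem:dual}(i) and the separation theorem, $\psi$ lies in the closure of $\delta\F$. In particular, $c$ lies in the closure of the convex cone $\Lambda(\F)$.

\paragraph{Step 2: The vector $c$ is interior to $\Lambda(\F)$.}
For $k=1$, the cone contains the ray through $c$, so this is immediate. Let $f$ be analytic and suppose the claim fails. A supporting hyperplane gives $b\ne0$ with $b^\top c=0$ and $\E[F\cdot\nabla f_b]\ge0$ for all $F\in\F$. Hence $\nabla f_b=m\nabla h$ on $R$ for some function $m\ge0$. Both $h$ and $f_b$ are nonconstant and analytic, so almost every $y$ lies in $R$ and has $m(y)>0$.

Near such a $y$ we have $f_b=G(h)$. Here $G$ is analytic, with $G'\ge m_0>0$ on an interval $(h(y)-2\eta,h(y)+2\eta)$. By analyticity, the identity $f_b=G(h)$ holds on the whole component containing $y$ of the preimage of this interval. Every ascending path ending at $y$ lies in that component once $h\ge h(y)-\eta$. Since $f_b$ is nondecreasing along ascending paths,
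\begin{equation}\label{eq:gain}
f_b(y)-f_b(x)\ge m_0\min\{\eta,\ h(y)-h(x)\}\qquad\text{for all }x\prec y .
\end{equation}
Let $h_M$ be $h$ truncated to $[-M,M]$. For $t>0$ define
\[
u_t(y)=\inf\{h_M(x)-tf_b(x):\ x\prec y\text{ or }x=y\},\qquad w_t=h_M-tf_b-u_t .
\]
The function $u_t$ is upper semicontinuous and antitone, and $0\le w_t\le2M$. So $u_t\in\M(h)$. By \eqref{eq:gain}, for almost every $y$ we have $w_t(y)=0$ once $t$ is large. Since $\ip\psi{f_b}=0$,
\[
\ip\psi{h_M}=\ip\psi{u_t}+\ip\psi{w_t}\le\ip\psi{w_t}\longrightarrow0 .
\]
Letting $M\to\infty$ gives $\ip\psi h\le0$. This contradicts $\ip\psi h=a^\top c=1$.

\paragraph{Step 3: Meeting the constraint exactly.}
By Step 2, there are $F_0,\dots,F_k\in\F$ such that the convex hull of the $\Lambda(F_i)$ contains a ball around $c$. Fix a small $s>0$, and take $F\in\F$ with $\delta F$ close to $\psi$. Choose $0\le\beta\in C_c^\infty(R)$ positive on the supports of $F,F_0,\dots,F_k$. Put $X_0=\nabla h/|\nabla h|^2$ and $\tilde F=F+\eta\beta^2X_0$.

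If $\delta F$ is close enough to $\psi$ and $\eta>0$ is small enough, there are convex coefficients $\pi_i$ for which
\[
F_*=(1-s)\tilde F+s\sum_i\pi_iF_i\qquad\text{satisfies}\qquad\Lambda(F_*)=c,\quad\|\delta F_*-\psi\|=O(s).
\]
Set $\alpha=(F_*\cdot\nabla h)^{1/2}$. It is positive where $\beta>0$, and it is a constant multiple of $\beta$ off the supports above. So it is smooth. Define $X=F_*/\alpha^2$ where $\beta>0$, and $X=X_0$ off those supports. The definitions agree on the overlap. This gives \eqref{eq:A0}, with $A_0\nabla h=F_*$ and hence $H_{A_0}a=c$.

\paragraph{Step 4: Making $H_{A_0}$ invertible.}
For $k=1$ this already holds. Otherwise let $O=\{\alpha>0\}$. The vectors $\J_f(x)\xi$, with $x\in O$ and $\xi\cdot\nabla h(x)=1$, span $\R^k$. Indeed, if $b$ is orthogonal to all of them, then $\nabla f_b=0$ on $O$, and analyticity forces $b=0$. Choose a basis $\J_f(x_i)\xi_i$. By continuity, we may take the points $x_i$ distinct.

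Call a smooth field $Z$ tangential if it is compactly supported in $O$ and $Z\cdot\nabla h=0$. Choose a tangential $Z$ with $Z(x_i)=\xi_i-X(x_i)$. We may also arrange that $\Lambda(\alpha^2Z)=0$. To see this, note that cutting $Z$ off in small balls around the $x_i$ changes $\Lambda(\alpha^2Z)$ arbitrarily little. The values of $\Lambda(\alpha^2\,\cdot)$ on tangential fields vanishing at all $x_i$ form a linear subspace of $\R^k$, which is closed. So one such field has the same value as $Z$, and we subtract it.

Now replace $X$ by $X+tZ$. This preserves \eqref{eq:A0} and the identity $H_{A_0}a=c$. The determinant of the vectors $\J_f(x_i)(X+tZ)(x_i)$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t\ne0$, and then $H_{A_0}\succ0$. Finally,
\[
c^\top V_{A_0}c=\|\delta(A_0\nabla h)\|^2,
\]
which is arbitrarily close to $\|\psi\|^2\le d^{-2}$.

By the continuity principle, it remains to approximate $g_{A_0}$ in $L^2(p)$ within each family. For $n=1$, take $\phi'=(A_0+\eta)^{-1/2}$ with $\eta\downarrow0$ in (a) and (b), and take $v_1'=\alpha X$, $v_2=0$ in (c). From now on $n\ge2$.

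\subsection{Cutting Along the Flow}

Choose a compact set $\Omega\subset R$ with smooth boundary whose interior contains $\supp\alpha$. Let $\Phi_t$ be the flow of $X$. Since $h$ increases at unit rate along the flow, each interior point of $\Omega$ lies on a finite orbit segment that runs through the interior and has both ends on $\partial\Omega$.

If the segment is tangent to $\partial\Omega$ at an end, its points are critical values of the map $(t,z)\mapsto\Phi_t(z)$, $z\in\partial\Omega$. By Sard's theorem, such points form a null set. Let $S\subset\partial\Omega$ be the set of entry points of the segments that are transverse at both ends. By the implicit function theorem, $S$ is open and the exit time $\ell$ is smooth on $S$. Thus
\[
e(s,z)=\Phi_{s\ell(z)}(z)
\]
is a diffeomorphism from $(0,1)\times S$ onto an open subset of full measure in $\Omega$. We call $e((0,1)\times D)$ the \emph{tube} over $D\subset S$.

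Let $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$. Extend it to be constant along the segments and zero elsewhere. Because $\alpha$ vanishes near $\partial\Omega$, the weight $\chi A_0$ is smooth. Because $X\cdot\nabla\chi=0$,
\begin{equation}\label{eq:cut}
g_{\chi A_0}=\chi\,g_{A_0}.
\end{equation}
No derivative of $\chi$ appears. Hence $g_{\chi A_0}$ can be made arbitrarily close to $g_{A_0}$ with $\chi$ supported in finitely many disjoint open coordinate discs $D_j\subset S$.

\subsection{Construction of the Change of Variables}\label{app:diffeo}

We use the disc theorem (\cite{palais}; \cite[Chapter 8, Section 3]{hirsch}) in the following form. Let $n\ge2$, and let $B\subset\R^n$ be a finite disjoint union of smooth closed $n$-discs. Then every orientation-preserving smooth embedding $B\to\R^n$ extends to a diffeomorphism of $\R^n$ that is the identity outside a compact set.

In coordinates on $D_j$, the map $e$ is an embedding of an open cylinder, and its first partial derivative is parallel to $X$. The preimage of $\supp(\chi\alpha)$ is compact, so it lies inside a smooth convex body $B_j$ in the cylinder. Reflect the last coordinate where needed to preserve orientation, and translate the $B_j$ so that they are disjoint. The disc theorem gives a diffeomorphism $\Psi$ that agrees with all these embeddings. Consequently,
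\[
\chi A_0=\rho\,WW^\top,\qquad W=(\partial_1\Psi)\circ\Psi^{-1},\qquad0\le\rho\in C_c^\infty(\R^n).
\]

For $\eta,\varepsilon>0$, write $(z_1,z')=\Psi^{-1}(x)$ and define
\[
\phi(x)=\Big(\int_0^{z_1}\big(\rho\circ\Psi(s,z')+\eta\big)^{-1/2}ds,\ \ z'/\varepsilon\Big).
\]
This is a diffeomorphism of $\R^n$ with bounded Jacobian. The first column of $\J_\phi^{-1}$ is $\sqrt{\rho+\eta}\,W$. Each other column is $\varepsilon$ times a $C^1_b$ field that does not depend on $\varepsilon$; boundedness holds because $\rho$ and $\Psi-\mathrm{id}$ have compact support. The weights in (b) and (a) are therefore
\[
(\rho+\eta)WW^\top\qquad\text{and}\qquad(\rho+\eta)WW^\top+\varepsilon^2K_\eta,\qquad K_\eta\in C^1_b.
\]
As $\varepsilon\to0$ and then $\eta\to0$, both converge to $\chi A_0$ in $C^1_b$. This proves sharpness for (a) and (b).

\subsection{Construction of the Two Slices}

The field $X$ need not be parallel to a gradient. We show that a thin tube of its flow is nevertheless almost filled by a tube of a gradient flow.

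Fix $\varepsilon>0$ and $z_0\in S$, and let $\gamma$ be the orbit segment from $z_0$. It is embedded, since $h$ increases along it. Let $E(t)$ be an orthonormal normal frame that is parallel in the normal bundle, and use coordinates $x=\gamma(t)+E(t)\zeta$ near $\gamma$. The Euclidean metric has the form $\kappa(t,\zeta)\,dt^2+|d\zeta|^2$, and
\[
X=(1+O(|\zeta|))\,\partial_t+\big(M(t)\zeta+O(|\zeta|^2)\big)\cdot\partial_\zeta
\]
for some matrix $M(t)$. Consider the tube over the coordinate disc of radius $r$ around $z_0$. Up to a relative error $O(r)$, its normal sections away from the ends are the ellipsoids
\[
\{\zeta^\top\Sigma(t)^{-1}\zeta\le r^2\},\qquad\Sigma'=M\Sigma+\Sigma M^\top,\qquad\Sigma\succ0 .
\]
Let $P(t)$ be the unique symmetric solution of $P\Sigma+\Sigma P=\Sigma'$, and put
\[
\omega=\int_0^t\kappa(s,0)\,ds+\tfrac12\zeta^\top P(t)\zeta,\qquad Y=\nabla\omega=(1+O(|\zeta|))\,\partial_t+P(t)\zeta\cdot\partial_\zeta .
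\]
The field $Y$ has two properties that we need.

First, $Y=X$ on $\gamma$. Also $\nabla\cdot Y=\nabla\cdot X$ on $\gamma$, since $\tr P=\frac12\tr(\Sigma^{-1}\Sigma')=\tr M$. The expression
\[
(g_{\alpha^2YY^\top})_i=-\alpha^2(Y\cdot\nabla f_i)(\nabla\cdot Y+Y\cdot\nabla\log p)-Y\cdot\nabla(\alpha^2\,Y\cdot\nabla f_i)
\]
involves derivatives of $Y$ only through its divergence and its derivative along itself. So $g_{\alpha^2YY^\top}=g_{A_0}$ on $\gamma$. For small $r$, the two differ by at most $\varepsilon$ on the tube.

Second, the linearized flow of $Y$ transports the same ellipsoids, by the choice of $P$. Discard short end portions of the tube, near which $\alpha=0$. On one normal section, take a smooth cutoff $0\le\chi\le1$ that equals $1$ on the ellipsoid of radius $(1-2\varepsilon)r$ and vanishes outside that of radius $(1-\varepsilon)r$. Extend it to be constant along $Y$. For small $r$, its support stays inside the tube, and it equals $1$ on the remaining part of the tube except for a fraction $C_n\varepsilon$ of the volume. The function $\chi\alpha$, extended by zero, is smooth. As in \eqref{eq:cut}, the weight $\chi^2\alpha^2YY^\top$ has estimating function $\chi^2g_{\alpha^2YY^\top}$.

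This construction works at each $z_0\in S$ for all sufficiently small $r$. Apply the Vitali covering theorem in disjoint charts that cover almost all of $S$. We obtain finitely many disjoint such tubes that cover $\Omega$ up to volume $\varepsilon$. Let $\varrho$ be the sum of their functions $\chi\alpha$. These have disjoint compact supports, so a single $\omega\in C_c^\infty(\R^n)$ agrees with each local $\omega$ near the corresponding support. Then $A_1=\varrho^2\nabla\omega\nabla\omega^\top$ satisfies
\[
\|g_{A_1}-g_{A_0}\|^2\le C\varepsilon,
\]
where $C$ depends only on $n$, $\Omega$, $\sup_\Omega p$ and $\sup|g_{A_0}|$.

Finally, set $v_1=\lambda^{-1}\varrho\cos(\lambda\omega)$ and $v_2=\lambda^{-1}\varrho\sin(\lambda\omega)$. The oscillating terms cancel:
\begin{equation}\label{eq:nash}
\nabla v_1\nabla v_1^\top+\nabla v_2\nabla v_2^\top=\varrho^2\nabla\omega\nabla\omega^\top+\lambda^{-2}\nabla\varrho\nabla\varrho^\top .
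\end{equation}
This converges to $A_1$ in $C^1_b$ as $\lambda\to\infty$, which proves sharpness for (c). Taking the supremum over $a$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of the Special Cases}\label{app:cor}

\begin{lemma}\label{lem:levels}
Let $E$ be a connected open set that contains no critical point of $h$ and meets each level set in a connected set. If $x,y\in E$ and $h(x)<h(y)$, then $x\prec y$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the local flow of $\nabla h/|\nabla h|^2$. Let $x,x'\in E$ lie on the same level, and join them in that level by a smooth path $\gamma$ on $[0,1]$. For small $\varepsilon>0$, the path $s\mapsto\Phi_{\varepsilon s}(\gamma(s))$ ascends from $x$ to $\Phi_\varepsilon(x')$. Since $\prec$ is open and transitive, $x'\prec y$ implies $x\prec y$. The same argument applies at the other endpoint. On $E$, the relation thus depends only on the two levels. Flow lines show that it holds for all pairs $s<t$ near any given point of the interval $h(E)$. Compactness and transitivity give it for all $s<t$.
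\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
If $U$ is an upper set, then $-1_U\in\M(f_*)$. Conversely, take $u\in\M(f_*)$ with $|u|\le M$, in the version given by Lemma~\ref{lem:dual}. The sets $\{u<t\}$ are upper sets, and $u=M-\int_{-M}^M1_{\{u<t\}}\,dt$. Since $\E f_*=0$ and truncation preserves the cone, the stated condition is equivalent to
\[
\ip{f_*}u\le0\qquad\text{for all }u\in\M(f_*).
\]
If this holds and $b^\top c=1$, then $\ip{f_*}{f_b-u}\ge\|f_*\|^2$. So $\|f_b-u\|\ge\|f_*\|$, and choosing $f_a=f_*$ in \eqref{eq:info} gives $I_*(c)=I(c)$. If $k=1$ and $\ip{f_*}u>0$, then $\|f_*-tu\|<\|f_*\|$ for small $t>0$, so $I_*(c)<I(c)$.

Under the connectedness hypothesis, Lemma~\ref{lem:levels} gives $(u(x)-u(x'))(f_*(x)-f_*(x'))\le0$ for almost all pairs. Integrating yields $\ip{f_*}u\le0$.

Near a strict local maximum with negative value, a small component of $\{f_*>t\}$ is an upper set on which $f_*<0$. For a strict local minimum with positive value, take the complement of a small component of $\{f_*<t\}$.
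\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:finite} and~\ref{cor:line}]
Let $u\in\M(f)$ and $u_j=\E[u\mid E_j]$. By Lemma~\ref{lem:levels}, the conditional covariance of $f$ and $u$ on $E_j$ is nonpositive. Therefore
\begin{equation}\label{eq:cell}
\E[(f-u)^2\mid E_j]\ge\Var(f\mid E_j)+(m_j-u_j)^2,
\end{equation}
with equality when $u$ is constant on $E_j$.

In the tame case, suppose $i\to j$ with $i\ne j$. An ascending path can leave $E_i$ only on reaching the next removed level. Before leaving, it therefore exceeds the value of $f$ at any given point of $E_i$. The symmetric statement holds on entering $E_j$. By Lemma~\ref{lem:levels}, every point of $E_i$ precedes every point of $E_j$, so $u_i\ge u_j$. Conversely, any vector satisfying these inequalities defines a step function in $\M(f)$. Summing \eqref{eq:cell} proves Corollary~\ref{cor:finite}.

On the line, no ascending path meets a critical point. The function equal to $m_j$ on each $E_j$, and to $f$ on the critical set, is thus antitone. By \eqref{eq:cell} it is optimal.
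\end{proof}

\section{Proofs of the Applications}\label{app:appl}

\subsection{Proof of Theorem \ref{thm:adapt}}

Consider the diffeomorphisms $\phi$ for which $A_\phi$ is in $C^1_b$ and uniformly positive definite. Let $\mathcal W$ be the set of compactly supported weights that are $C^1_b$ limits of such $A_\phi$. This set is separable in the $C^1_b$ norm. Choose a countable dense subset, choose an approximating sequence for each of its elements, and list all the resulting maps. Write $A_j=A_{\phi_j}$. The weights $\chi A_0$ of Appendix~\ref{app:diffeo} lie in $\mathcal W$. By Theorem~\ref{thm:main} and the continuity principle,
\begin{equation}\label{eq:list}
\inf_jc^\top V_{A_j}c=1/I_*(c).
\end{equation}

Put $\Gamma_j=\J_TA_j\J_T^\top$ and $(b_j)_i=p_0^{-1}\nabla\cdot(p_0A_j\nabla T_i)$. Then $g_{A_j}=-(\Gamma_j\theta+b_j)$ has mean zero. The estimator is $-\bar\Gamma_j^{-1}\bar b_j$, where bars denote sample means.

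For the retained indices, the fourth moments of $\Gamma_j$ and $b_j$ are bounded by a power of $\log N$. So is $\|H_{A_j}^{-1}\|$, because $H_{A_j}\succeq H_{\mathrm{Id}}/\log N$. Apply Chebyshev's inequality and a union bound to the first $\lfloor\sqrt N\rfloor$ observations. With probability tending to one, the sample means of all entries of $\Gamma_j$ and $b_j$, and of their pairwise products, are within $N^{-1/8}$ of their expectations. The plug-in variances then have error at most $N^{-1/8}(\log N)^{O(1)}$, uniformly in $j$. Each fixed index is eventually retained. By \eqref{eq:list}, the true sandwich variance of the selected weight $A$ tends to $1/I_*(c)$ in probability.

Now condition on these observations. On the remaining sample,
\[
\sqrt N\,c^\top(\hat\theta-\theta)=\sqrt N\,c^\top\bar\Gamma^{-1}\bar g_A=\sqrt N\,c^\top H_A^{-1}\bar g_A+O_P\big(N^{-1/2}(\log N)^{O(1)}\big).
\]
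The summands $c^\top H_A^{-1}g_A$ are independent and centered. Their variance is at least $1/I_*(c)$, and their fourth moment is $(\log N)^{O(1)}$. Lyapunov's central limit theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:vector}}

Fix $P\succ0$ and put $h=Pf$. For $u\in L^2(p;\R^k)$, let $\mathcal T_u$ be the symmetric part of the matrix-valued distribution $\sum_i\nabla u_i\nabla h_i^\top$. For smooth compactly supported $A$, we have $\ip u{Pg_A}=\mathcal T_u(pA)$.

If $u\in\mathcal C(h)$, then each $\xi^\top\mathcal T_u\xi$ is a nonpositive measure. So $\mathcal T_u$ is a negative semidefinite matrix-valued measure, and $\ip u{Pg_A}\le0$ for every smooth compactly supported weight. Mollification extends this to compactly supported Lipschitz weights. The $L^2$ boundary condition extends it to all admissible weights.

Conversely, suppose $\ip u{Pg_A}\le0$ for all $A=\varrho^2\xi\xi^\top$ with $\varrho\in C_c^\infty$ and $\xi$ constant. Every nonnegative test function $\varphi$ is a limit of functions $p\varrho^2$: take $\varrho=\chi\sqrt{\varphi/p+\varepsilon}$, with $\chi=1$ on $\supp\varphi$. Hence $u\in\mathcal C(h)$. The separation theorem, together with \eqref{eq:nash} for $\omega=\xi^\top x$, now gives:
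\begin{quote}
$(*)$ If $\ip\psi u\le0$ for all $u\in\mathcal C(Pf)$, then $\psi=\lim Pg_{A_j}$ in $L^2(p)$, where each $A_j\in C^1_b$ is a GSSM weight with finitely many slices.
\end{quote}

For an admissible $A$, take $P=H_A^{-1}$ and $\psi=Pg_A$. Then $\tr V_A=\|\psi\|^2$. If $\tr B=1$ and $u\in\mathcal C(Pf)$, we have $1=\ip\psi{Bf}\le\|\psi\|\,\|Bf-u\|$. This is one inequality.

For the other, fix $P$ with $d=\inf_{\tr B=1}\dist(Bf,\mathcal C(Pf))>0$. The least-norm argument of Step 1 in Appendix~\ref{app:rank} gives a function $\psi$ with $\|\psi\|\le1/d$ and $\E[\psi f^\top]=\mathrm{Id}$ that satisfies the hypothesis of $(*)$. Then $PH_{A_j}\to\mathrm{Id}$, so $H_{A_j}^{-1}g_{A_j}\to\psi$. Therefore $\tr V_{A_j}\to\|\psi\|^2\le d^{-2}$. \qed

\subsection{Proof of Corollary \ref{cor:vector}}

Let $u\in\mathcal C(f)$, and use local coordinates $(t,z)$ on $E$ with $t=f$. Evaluate $\mathcal T_u$ on the field $\xi\cdot\partial_t+s\,\eta\cdot\partial_z$, with $\xi$ and $\eta$ constant. In the sense of distributions, this gives
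\[
\xi^\top(\partial_tu)\,\xi+s\,\xi^\top(\partial_zu)\,\eta\le0\qquad\text{for all }s\in\R .
\]
Hence $\partial_zu=0$. Locally, $u=U(f)$, and the symmetric part of $\J_U$ is nonpositive. Any two charts that meet the fiber over $t$ are joined by a finite chain of charts along that fiber, so their functions $U$ agree almost everywhere near $t$. A single locally integrable $U$ thus works on all of $f(E)$.

Mollifying $U$ and integrating along a segment shows that $(U(t)-U(t'))\cdot(t-t')\le0$ whenever $t,t'$ are Lebesgue points joined by a segment in $f(E)$. A submersion pulls null sets back to null sets. For independent $x,x'$ drawn from $p$ conditioned on $E$, the identity $\E[f\mid E]=0$ therefore gives
\[
2\,\E[u\cdot f\mid E]=\E\big[(u(x)-u(x'))\cdot(f(x)-f(x'))\big]\le0 .
\]
Summing over $E$ yields $\ip uf\le0$. By $(*)$ with $P=\mathrm{Id}$, there are GSSM weights with $g_{A_j}\to f$. Then $H_{A_j}\to\mathcal I$ and $V_{A_j}\to\mathcal I^{-1}$. \qed

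\end{document}
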